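# SCRAMBLING ARBITRARY HIGHER ORDER DIGITAL NETS: OPTIMAL RATES FOR INTEGRANDS WITH BOUNDED MIXED DERIVATIVES

Claude

*Autonomous unpublished manuscript*

Dick's higher order scrambling gains a factor $N^{-1/2}$ in the root mean square error (RMSE) for nets built by digit interlacing. We determine how far this extends to arbitrary binary digital nets of order $d\ge2$. A scrambling may be any random map whose law depends neither on the net nor on the number $N$ of points.

For integrands with bounded mixed partial derivatives up to order $\alpha\in\mathbb N$ in each variable, the best exponent of the RMSE is $\min(d,\alpha+1/2)$. Thus Dick's exponent $d+1/2$ cannot be guaranteed for all nets of order $d$, but one extra order restores the optimal rate. The upper bound holds, up to logarithmic factors, for a single explicit scrambling based on a random smooth map with two branches. We also find the best exponent among coordinatewise scramblings with the orthogonality property in Owen's lemma. For $d>\alpha\ge2$ it is the root of a quadratic equation and is strictly below $\alpha+1/2$.

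For periodic integrands, a similar map randomizes any cubature rule that is exact for constants, without changing its coefficients. The RMSE in the weighted Korobov space of smoothness $\alpha>0$ is at most the worst-case error of the original rule for smoothness $\alpha+1/2$ and rescaled weights.

## 1. Introduction

This paper asks whether the gain obtained by scrambling a higher order digital net depends on how the net was constructed. Throughout, the integral $I(f)=\int_{[0,1]^s}f(\mathbf y)\,d\mathbf y$ is estimated from $N$ function values.

Suppose that $f$ has mixed partial derivatives up to order $\alpha$ in each variable. Even when these are bounded, no randomized method has a worst-case RMSE of smaller order than $N^{-\alpha-1/2}$ [2, 16]. For $\alpha=1$, Owen's scrambling [17] attains this order up to logarithmic factors. It does so for every $(t,m,s)$-net with bounded $t$.

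For larger $\alpha$, Dick [5] introduced digital nets of order $d$, all of which have a deterministic error $O(N^{-\min(\alpha,d)+\varepsilon})$. In [6] he obtained the RMSE $O(N^{-\min(\alpha,d)-1/2+\varepsilon})$ by scrambling a classical net in dimension $ds$ and interlacing its digits. This covers only interlaced nets. Goda and Dick [8, Section 2.3] note that they had no scrambling which preserves the structure of higher order polynomial lattice rules, and they turn to interlacing for that reason. To our knowledge, neither a scrambling that gains $N^{-1/2}$ for all higher order nets nor an obstruction to one has been given.

Other routes to the exponent $\alpha+1/2$ also use special point sets or special estimators. They include randomly dilated Frolov lattices [11, 20], lattice rules with a random number of points [12, 14], and medians of randomized nets [18] (see also [10]). Here the net is arbitrary and the estimator is the plain average.

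### 1.1. The algorithm

Let $(U,V)$ have a density in $C^2(\mathbb R^2)$ supported in $[-1/4,1/4]^2$, and put
$$\psi_\pm(y)=y\pm y(1-y)\bigl(U(1-y)+Vy\bigr).$$
Since $|\psi_\pm'-1|\le|U|+|V|\le1/2$ on $[0,1]$, both maps are increasing bijections of $[0,1]$. For $x=\sum_{a\ge1}x_a2^{-a}$, let $x'=\sum_{a\ge2}x_a2^{1-a}$ and
$$T(x)=\begin{cases}\psi_+^{-1}(x'),&x_1=0,\\ \psi_-^{-1}(x'),&x_1=1.\end{cases}$$
The set $T^{-1}[0,y]$ has measure $(\psi_+(y)+\psi_-(y))/2=y$. Hence every realization of $T$ preserves Lebesgue measure.

Let $\mathbf T$ apply independent copies of $T$ to the $s$ coordinates, and let $\boldsymbol\sigma$ be an independent uniform digital shift. We call $\mathbf x\mapsto\mathbf T(\mathbf x\oplus\boldsymbol\sigma)$ the *smooth scrambling*. For a digital net $\mathbf x_0,\dots,\mathbf x_{N-1}$ it gives the unbiased estimator
$$\widehat I(f)=\frac1N\sum_{n=0}^{N-1}f\bigl(\mathbf T(\mathbf x_n\oplus\boldsymbol\sigma)\bigr).\tag{1.1}$$
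The algorithm uses neither $\alpha$ nor $d$.

It draws on two earlier ideas. A digital shift followed by a fixed map with two branches, the tent map, was studied in [4]. Spreading each frequency of the integrand by a random dilation is the source of the extra $N^{-1/2}$ in [11, 20]. The map $T$ dilates locally at random, and its two branches compensate for each other, so the weights remain equal.

### 1.2. The optimal exponents

The scramblings of Owen, Matoušek [15] and Dick act coordinatewise and make distinct Walsh functions uncorrelated. The latter property is part (i) of Owen's lemma [6, Lemma 6]. We say that such scramblings are of *Owen type*.

For integers $d>\alpha\ge1$, let $\rho_{\alpha,d}$ be the root in $(\alpha,d)$ of
$$(\rho-\alpha)\bigl(2(d-1)\rho-d\bigr)=d-\rho.\tag{1.2}$$
The left side minus the right side increases on $[\alpha,d]$, is negative at $\alpha$, and equals $d(\alpha-1)$ at $\alpha+1/2$. Thus $\rho_{\alpha,d}\le\alpha+1/2$, with equality only for $\alpha=1$.

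The table gives the RMSE exponents for binary nets of order $d\ge2$ and integrands with bounded mixed derivatives up to order $\alpha$. The first row is the result of [6]. The other two rows are exact suprema in every dimension (Theorems 15 and 11).

| Nets | Scrambling | $d\le\alpha$ | $d>\alpha$ |
|---|---|---|---|
| interlaced | Dick's | $d+1/2$ | $\alpha+1/2$ |
| all of order $d$ | best of Owen type | $d$ | $\rho_{\alpha,d}$ |
| all of order $d$ | best of any kind | $d$ | $\alpha+1/2$ |

For example, $\rho_{2,3}=(5+\sqrt{13})/4\approx2.15$, and $\rho_{2,d}\to(5+\sqrt{17})/4\approx2.28$ as $d\to\infty$. The smooth scrambling has the exponent $2.5$ for every $d\ge3$.

Section 2 fixes the notation, and Section 3 bounds the variance of (1.1). The lower bounds are in Section 4. Section 5 treats arbitrary rules for periodic integrands, and Section 6 discusses the scope of the results. Two longer proofs are placed in the appendices.

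## 2. Background and notation

We work in base 2 and write $[u]=\{1,\dots,u\}$. Constants $C$ may change from line to line. They never depend on the integrand, the number of points or a Walsh index. For $\alpha\in\mathbb N$ and $2\le p\le\infty$, the space $W_p^\alpha$ consists of the continuous functions on $[0,1]^s$ whose weak derivatives satisfy
$$\|f\|_{\alpha,p}=\sum_{\mathbf r\in\{0,\dots,\alpha\}^s}\|\partial^{\mathbf r}f\|_{L_p}<\infty .$$

### 2.1. Walsh functions

Let $G=\mathbb F_2^{\mathbb N}$, with addition $\oplus$ and the uniform measure. Binary expansion identifies $G$ with $[0,1]$ up to null sets.

An *index* is a finite set $k\subset\mathbb N$, which stands for the integer $\sum_{a\in k}2^{a-1}$. Indices form a vector space under the symmetric difference $\oplus$, and we write $0$ for the empty set. Put
$$\operatorname{wal}_k(x)=(-1)^{\sum_{a\in k}x_a},\qquad \operatorname{wal}_{\mathbf k}=\operatorname{wal}_{k_1}\otimes\dots\otimes\operatorname{wal}_{k_s},\qquad \widehat F(\mathbf k)=\int F\operatorname{wal}_{\mathbf k}.$$

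Let $a_1(k),a_2(k),\dots$ be the elements of $k$ in decreasing order, followed by zeros. For $v\in\mathbb N_0$ and $0\le\eta<1$, define
$$\mu_{v+\eta}(k)=a_1(k)+\dots+a_v(k)+\eta\,a_{v+1}(k),\qquad \mu_\beta(\mathbf k)=\sum_{i=1}^s\mu_\beta(k_i).$$
The quotient $\mu_\beta/\beta$ is nonincreasing in $\beta>0$.

The following integration by parts is known; see [5, 19]. We write $k^{(v)}$ for $k$ with its $v$ largest elements removed.

**Lemma 1.** *For $0\le v\le|k|$ there are functions $W_v$, depending only on $a_1(k),\dots,a_v(k)$, with $|W_v|\le2^{-\mu_v(k)}$ and the following properties. The functions $\phi_v=W_v\operatorname{wal}_{k^{(v)}}$ satisfy $\phi_v(x)=-\int_0^x\phi_{v-1}$ for $v\ge1$. If $F$ has $v$ square integrable derivatives on $[0,1]$, then $\widehat F(k)=\int_0^1F^{(v)}\phi_v$.*

*Proof.* Put $W_0=1$ and $W_v(x)=-\int_0^xW_{v-1}\operatorname{wal}_{\{a_v\}}$. By induction, $W_{v-1}$ has period $2^{-a_v}$. Therefore $W_v$ has period $2^{1-a_v}$, vanishes at the multiples of this number, and is bounded by $2^{-a_v}\|W_{v-1}\|_\infty$. Between consecutive multiples, $\operatorname{wal}_{k^{(v)}}$ is constant. Hence $-\phi_v$ is the primitive of $\phi_{v-1}$ and vanishes at $0$ and $1$. Now integrate by parts $v$ times. $\square$

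### 2.2. Higher order digital nets

A digital net $P$ with $N=2^m$ points is the image, with multiplicities, of a linear map $\mathbb F_2^m\to G^s$. Its dual $P^\perp$ consists of the $\mathbf k$ with $\operatorname{wal}_{\mathbf k}=1$ on $P$. The possible duals are exactly the subspaces of codimension at most $m$. For $F\in L_2$, $z\in\mathbb R$ and a uniform $\boldsymbol\sigma\in G^s$, Parseval's identity gives
$$\mathbb E\Bigl(\frac1N\sum_{\mathbf x\in P}F(\mathbf x\oplus\boldsymbol\sigma)-z\Bigr)^2=\Bigl(\int F-z\Bigr)^2+\sum_{\mathbf k\in P^\perp\setminus\{\mathbf 0\}}\widehat F(\mathbf k)^2.\tag{2.1}$$

**Definition 2** ([5, 9]). The net $P$ is an *order $d$ digital $(t,m,s)$-net* if $\mu_d(\mathbf k)>dm-t$ for all $\mathbf k\in P^\perp\setminus\{\mathbf 0\}$.

For such a net we put $m'=\max(0,\lfloor m-t/d\rfloor)$, so that $\mu_d>dm'$ on $P^\perp\setminus\{\mathbf 0\}$. Part (i) of the next lemma is standard [9, Lemma 3].

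**Lemma 3.** *Let $P$ be an order $d$ digital $(t,m,s)$-net. The following bounds hold with constants independent of $t$, where the sums run over $P^\perp\setminus\{\mathbf 0\}$.*

(i) *If $\rho>1/2$, then $\sum2^{-2\rho\mu_d(\mathbf k)/d}\le C(m'+1)^{ds}2^{-2\rho m'}$.*

(ii) *Let $\alpha\in\mathbb N$, $\alpha<\beta<\alpha+1\le d$, $j\ge0$ and $A(\mathbf k)=\sum_ia_{\alpha+1}(k_i)$. Then*
$$\sum(1+A(\mathbf k))^j\,2^{-2\mu_\beta(\mathbf k)}\le C(m'+1)^{j+s-1}2^{-2\beta m'}.$$

*Proof.* Group the indices into blocks on which $a_1(k_i),\dots,a_d(k_i)$ are fixed for all $i$, and put $A=\sum_ia_d(k_i)$. Two members of a block differ by an element of the space $\{\boldsymbol\ell:\ell_i\subseteq[a_d(k_i)]\text{ for all }i\}$, which has dimension $A$. Shortening the intervals $[a_d(k_i)]$ gives a subspace of dimension $\min(A,m')$ on which $\mu_d\le dm'$. This subspace meets $P^\perp$ only in $\mathbf 0$. So a block contains at most $2^{(A-m')_+}$ elements of $P^\perp$.

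(i) At most $(n+1)^{ds}$ blocks have $\mu_d=n$, and they satisfy $A\le n/d$. Sum $(n+1)^{ds}2^{n/d-m'-2\rho n/d}$ over $n>dm'$.

(ii) Since $\mu_{\alpha+1}>(\alpha+1)m'$ on $P^\perp\setminus\{\mathbf 0\}$, we may take $d=\alpha+1$. Write $\mu_d=dA+g$ with $g\ge0$, so that $\mu_\beta=\beta A+g$. At most $(A+1)^{s-1}(g+1)^{ds}$ blocks have given $A$ and $g$, and only those with $g>d(m'-A)$ contribute. Using $(g+1)^{ds}2^{-2g}\le C2^{-(1+\beta/d)g}$ and summing over $g$, we obtain the bound
$$C\sum_{A\ge0}(A+1)^{j+s-1}\,2^{(A-m')_+-2\beta A-(d+\beta)(m'-A)_+}.$$
The power of 2 equals $2^{-2\beta m'}$ at $A=m'$ and decreases geometrically in both directions. $\square$

The lower bounds use the fact that a net of order $d$ can have any prescribed index of large weight in its dual. This is proved in Appendix A.

**Lemma 4.** *There is a number $t_0=t_0(d,s)$ such that every $\boldsymbol\ell\ne\mathbf 0$ lies in the dual of some order $d$ digital $(t_0,m,s)$-net with $dm\ge\mu_d(\boldsymbol\ell)-t_0$.*

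### 2.3. Scrambling

**Definition 5.** A *scrambling* is a jointly measurable random map $\Pi:G^s\to[0,1]^s$. It has *rate $\rho>0$ on $W_p^\alpha$ for order $d$* if for every $t$ there is a constant $C$ such that
$$\mathbb E\Bigl(\frac1N\sum_{\mathbf x\in P}f(\Pi(\mathbf x))-I(f)\Bigr)^2\le C\|f\|_{\alpha,p}^2N^{-2\rho}$$
for all $m$, all order $d$ digital $(t,m,s)$-nets $P$ and all $f\in W_p^\alpha$.

A rate on $W_p^\alpha$ is also a rate on $W_\infty^\alpha$.

**Definition 6.** A scrambling is of *Owen type* if it acts on the coordinates separately, by random maps $\Pi_i:G\to[0,1]$, and
$$\mathbb E\bigl[\operatorname{wal}_k(\Pi_i(x))\operatorname{wal}_{k'}(\Pi_i(x'))\bigr]=0\qquad\text{for all }i,\ x,\ x'\text{ and }k\ne k'.$$

Every coordinatewise scrambling that ends with an independent uniform digital shift is of Owen type.

## 3. Variance of the estimator

We show that, in mean square, the Walsh coefficients of $f\circ\mathbf T$ decay as if $f$ had half a derivative more, apart from a loss near the boundary.

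### 3.1. A smoothing inequality

Let $\psi$ be $\psi_+$ or $\psi_-$. Put $w(y)=y(1-y)$ and $\omega_\delta(y)=1/\max(w(y),\sqrt\delta)$.

**Lemma 7.** *Let $\zeta(y,U,V)$ be smooth on $[0,1]\times[-1/4,1/4]^2$, and let $0<\delta\le1$. Suppose that $|\phi|\le1$ and $|\int_0^x\phi|\le\delta$ on $[0,1]$. Then, for $g\in L_2[0,1]$,*
$$\mathbb E\Bigl(\int_0^1g(y)\,\zeta(y,U,V)\,\phi(\psi(y))\,dy\Bigr)^2\le C\delta\int_0^1g^2\omega_\delta,$$
*where $C$ depends only on $\zeta$ and the density of $(U,V)$.*

*Proof.* The set $\{w<\sqrt\delta\}$ has measure at most $4\sqrt\delta$. For $g$ supported there, the claim follows from the Cauchy–Schwarz inequality. By splitting $g$, we may assume that it is supported in $\{w\ge\sqrt\delta\}$.

The left side equals $\iint g(y)g(y')K(y,y')\,dy\,dy'$, where
$$K(y,y')=\mathbb E\bigl[\zeta(y,U,V)\zeta(y',U,V)\phi(\psi(y))\phi(\psi(y'))\bigr].$$
Fix $y\ne y'$ in $(0,1)$, and write $w=w(y)$, $w'=w(y')$ and $r=|y-y'|$. The matrix with rows $(1-y,y)$ and $(1-y',y')$ has determinant $y'-y$. Hence $(U,V)\mapsto(z,z')=(\psi(y),\psi(y'))$ is an affine bijection. The derivatives of $U$ and $V$ are bounded by $1/(wr)$ with respect to $z$, and by $1/(w'r)$ with respect to $z'$.

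Write $K$ as an integral over $(z,z')$ and integrate by parts once in each variable. Each factor $\phi$ is replaced by its primitive. The derivatives fall on the product of the density and the two factors $\zeta$, which is a compactly supported $C^2$ function of $(U,V)$. The Jacobian is constant, so
$$|K(y,y')|\le C\min\Bigl(1,\frac{\delta^2}{ww'r^2}\Bigr).$$

Now use $2|g(y)g(y')|\le g(y)^2w'/w+g(y')^2w/w'$. By symmetry, the double integral is at most
$$C\int\frac{g(y)^2}{w}\int_0^1\min\Bigl(w',\frac{\delta^2}{wr^2}\Bigr)dy'\,dy.$$
Where $r\le w$ we have $w'\le2w$, and splitting at $r=\delta/w$ bounds this part of the inner integral by $6\delta$. The part where $r>w$ is at most $2\delta^2/w^2\le2\delta$. $\square$

### 3.2. The decay of the Walsh coefficients

**Lemma 8.** *Let $f\in W_2^\alpha$ and $\delta_i=2^{-a_{\alpha+1}(k_i)}$. Then*
$$\mathbb E\,\widehat{f\circ\mathbf T}(\mathbf k)^2\le C\,2^{-2\mu_{\alpha+1/2}(\mathbf k)}\sum_{\mathbf r\in\{0,\dots,\alpha\}^s}\int(\partial^{\mathbf r}f)^2\prod_{i=1}^s\omega_{\delta_i}(y_i)\,d\mathbf y.$$

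*Proof.* First let $s=1$. With $F_\pm=f\circ\psi_\pm^{-1}$ and $\tilde k=\{a-1:a\in k,\ a\ge2\}$, we have
$$\widehat{f\circ T}(k)=\tfrac12\bigl(\widehat F_+(\tilde k)\pm\widehat F_-(\tilde k)\bigr).$$
Moreover, $a_j(k)-1\le a_j(\tilde k)\le a_j(k)$ for all $j$, and $\omega_\delta$ is nonincreasing in $\delta$. It therefore suffices to prove the bound for $\widehat F(k)$, where $F=f\circ\psi^{-1}$.

Apply Lemma 1 with $v=\min(\alpha,|k|)$, and put $\phi=2^{\mu_\alpha(k)}\phi_v$. Then $|\phi|\le1$ and $|\int_0^x\phi|\le\delta=2^{-a_{\alpha+1}(k)}$. The latter follows from the bound on $\phi_{\alpha+1}$ if $|k|>\alpha$, and otherwise $\delta=1$. By the chain rule,
$$F^{(v)}(\psi(y))\,\psi'(y)=\sum_{r=0}^v\zeta_{v,r}(y,U,V)f^{(r)}(y).$$
The functions $\zeta_{v,r}$ are smooth because $\psi'\ge1/2$. Substituting $x=\psi(y)$ gives
$$\widehat F(k)=2^{-\mu_\alpha(k)}\sum_{r=0}^v\int_0^1f^{(r)}(y)\,\zeta_{v,r}(y,U,V)\,\phi(\psi(y))\,dy.$$
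Since $2^{-2\mu_\alpha(k)}\delta=2^{-2\mu_{\alpha+1/2}(k)}$, Lemma 7 proves the case $s=1$.

For general $s$, the coefficient is obtained by applying independent random linear functionals in the $s$ variables. Each commutes with differentiation in the other variables. Apply the one-dimensional bound to one variable at a time, conditionally on the remaining maps. $\square$

### 3.3. Convergence rate

**Theorem 9.** *Let $\alpha,d,s\in\mathbb N$, let $P$ be any order $d$ digital $(t,m,s)$-net over $\mathbb F_2$, and let $m'=\max(0,\lfloor m-t/d\rfloor)$. The estimator (1.1) is unbiased and satisfies the following bounds, with $C$ independent of $P$, $t$ and $m$.*

(i) *If $d>\alpha$, then*
$$\operatorname{Var}[\widehat I(f)]\le C\|f\|_{\alpha,\infty}^2\,(m'+1)^{2s-1}\,2^{-(2\alpha+1)m'}.$$

(ii) *If $d>\alpha$ and $2\le p<\infty$, then*
$$\operatorname{Var}[\widehat I(f)]\le C\|f\|_{\alpha,p}^2\,(m'+1)^{s-1}\,2^{-(2\alpha+1-1/p)m'}.$$

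(iii) *If $d\le\alpha$, then*
$$\operatorname{Var}[\widehat I(f)]\le C\|f\|_{\alpha,2}^2\,(m'+1)^{ds}\,2^{-2dm'}.$$

*Proof.* Since $\mathbf T$ preserves the measure, the estimator is unbiased. By (2.1), its variance is the sum of $\mathbb E\,\widehat{f\circ\mathbf T}(\mathbf k)^2$ over $P^\perp\setminus\{\mathbf 0\}$. We insert Lemma 8.

For (i), use $\int\omega_{\delta_i}\le C(1+a_{\alpha+1}(k_i))$ and Lemma 3(ii) with $\beta=\alpha+1/2$ and $j=s$.

For (ii), let $1/q=1-2/p$. Then $q>1$ and $\|\omega_\delta\|_{L_q}\le C\delta^{-1/p}$. Use Hölder's inequality and Lemma 3(ii) with $\beta=\alpha+1/2-1/(2p)$ and $j=0$.

For (iii), use $\delta\omega_\delta\le1$, $\mu_\alpha\ge\mu_d$ and Lemma 3(i). $\square$

For bounded $t$, part (i) gives the RMSE $O(N^{-\alpha-1/2}(\log N)^{s-1/2})$.

The theorem also covers the higher order polynomial lattice rules of [3]. For smoothness $d\ge2$, these satisfy $\sum_{P^\perp\setminus\{\mathbf 0\}}2^{-\mu_d(\mathbf k)}=O(N^{-d+\varepsilon})$ for every $\varepsilon>0$, and hence $m'=(1-o(1))m$. With $d=\alpha+1$, their smooth scrambling has the RMSE $O(N^{-\alpha-1/2+\varepsilon})$ on $W_\infty^\alpha$.

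## 4. Lower bounds

### 4.1. Arbitrary scramblings

A scrambling that works for all nets has to control each Walsh coefficient separately.

**Lemma 10.** *Let $\Pi$ have rate $\rho$ on $W_\infty^\alpha$ for order $d$, and put $c=2\rho/d$. Then $\Pi$ almost surely maps the uniform measure to Lebesgue measure. Moreover, for all $\boldsymbol\ell$ and $f\in W^\alpha_\infty$,*
$$\mathbb E\,\widehat{f\circ\Pi}(\boldsymbol\ell)^2\le C\|f\|_{\alpha,\infty}^2\,2^{-c\mu_d(\boldsymbol\ell)}.$$

*Proof.* Let $P$ be an order $d$ digital $(t_0,m,s)$-net, and let $\boldsymbol\sigma\in G^s$. The multiset $P\cup(P\oplus\boldsymbol\sigma)$ is a digital net whose dual lies in $P^\perp$. It is thus an order $d$ digital $(t_0+d,m+1,s)$-net. The average over $P\oplus\boldsymbol\sigma$ is twice the average over this union minus the average over $P$. So the bound of Definition 5 holds for $P\oplus\boldsymbol\sigma$, uniformly in $\boldsymbol\sigma$.

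Integrating over $\boldsymbol\sigma$ and using (2.1) yields
$$\mathbb E\Bigl(\int f\circ\Pi-I(f)\Bigr)^2+\sum_{\boldsymbol\ell\in P^\perp\setminus\{\mathbf 0\}}\mathbb E\,\widehat{f\circ\Pi}(\boldsymbol\ell)^2\le C\|f\|_{\alpha,\infty}^2\,2^{-2\rho m}.$$
Letting $m\to\infty$ for each monomial $f$ proves the first claim. The second follows from Lemma 4 if $\boldsymbol\ell\ne\mathbf 0$, and is trivial otherwise. $\square$

**Theorem 11.** *Let $\alpha,d,s\in\mathbb N$. If a scrambling has rate $\rho$ on $W_\infty^\alpha$ for order $d$, then $\rho\le\max(d,3/2)$. For $d\ge2$, the supremum of these rates over all scramblings is $\min(d,\alpha+1/2)$, and the smooth scrambling has every smaller rate.*

*Proof.* Suppose that $\rho>\max(d,3/2)$. If $d\ge2$, put $c'=c$ and note that at most $2^{a_2}$ indices have given $a_1,a_2$. If $d=1$, put $c'=c-1$ and note that at most $2^{a_1}$ indices have given $a_1$. In both cases $c'>2$ and
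$$\sum_{\ell:\,a_1(\ell)>A}2^{-c\mu_d(\ell)}\le C2^{-c'A}\qquad(A\ge0).$$

Let $\Pi^{[A]}(\mathbf x)$ be the average of $\Pi$ over the points that share the first $A$ digits of each coordinate with $\mathbf x$. Lemma 10 for the coordinate functions gives
$$\mathbb E\int|\Pi-\Pi^{[A]}|^2\le C2^{-c'A}.$$
However, each realization of $\Pi^{[A]}$ takes at most $2^{sA}$ values. The cubes of side $2^{-A-1}$ centered at these values have total volume at most $1/2$. Since $\Pi$ preserves the measure, $\int|\Pi-\Pi^{[A]}|^2\ge2^{-2A-5}$ almost surely. This is a contradiction for large $A$.

Every randomized method using $N$ function values has a worst-case RMSE of order at least $N^{-\alpha-1/2}$ on the unit ball of $C^\alpha[0,1]$; see [2, 16]. Applied to functions of the first variable, this gives $\rho\le\alpha+1/2$. Theorem 9 completes the proof. $\square$

### 4.2. Scramblings of Owen type

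For a scrambling of Owen type, put $\chi_k=\operatorname{wal}_k\circ\,\Pi_1$ and $\chi_a=\chi_{\{a\}}$. Thus $\chi_a$ encodes the $a$th output digit, and $\chi_k=\prod_{a\in k}\chi_a$.

**Lemma 12.** *Let $\Pi$ be of Owen type with rate $\rho$ on $W_\infty^\alpha$ for order $d$, and put $c=2\rho/d$. For all $\ell$, $a\le A$ and $k\subseteq[A]$,*
$$\mathbb E\,\widehat\chi_a(\ell)^2\le C2^{2A-c\mu_d(\ell)},\tag{4.1}$$
$$\mathbb E\,\widehat\chi_k(\ell)^2\le C2^{2\alpha A-c\mu_d(\ell)}.\tag{4.2}$$

*Proof.* Let $f$ depend only on the first variable. Since $\Pi_1$ preserves the measure, $f\circ\Pi_1=\sum_k\widehat f(k)\chi_k$ in $L_2$. By Definition 6,
$$\mathbb E\,\widehat{f\circ\Pi_1}(\ell)^2=\sum_k\widehat f(k)^2\,\mathbb E\,\widehat\chi_k(\ell)^2.$$
Lemma 10 therefore bounds each term on the right.

For (4.1), take $f(y)=y$, which has $|\widehat f(\{a\})|=2^{-a-1}$. For (4.2), take $f(y)=2^{-\alpha A}\operatorname{wal}_k(y)\varphi(2^Ay)$. Here $\varphi$ is smooth, has period 1 and mean 1, and vanishes near the integers. Then $\|f\|_{\alpha,\infty}\le C$ and $\widehat f(k)=2^{-\alpha A}$. $\square$

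As an example, consider the scrambling of order $d$ from [6]. There $\chi_a$ is $\operatorname{wal}_{\{a\}}$ times an independent random sign for each value of the digits in positions $a-d,a-2d,\dots$. For $\ell=\{a,a-d,\dots\}$, this gives $\mathbb E\,\widehat\chi_a(\ell)^2\ge2^{-a/d}$, while $\mu_d(\ell)=da-O(1)$. By (4.1), its rate on the class of all nets of order $d$ is at most $1+1/(2d)$.

In general, (4.1) limits how widely the Walsh spectrum of a single output digit can be spread. By (4.2), products of digits must have a widely spread spectrum. Appendix B balances these requirements and proves the following bound.

**Lemma 13.** *Let $d>\alpha$. If a scrambling of Owen type has rate $\rho$ on $W_\infty^\alpha$ for order $d$, then $\rho\le\rho_{\alpha,d}$.*

The bound is matched by shortening the memory of Matoušek's linear scrambling [15]. For $0\le\theta\le1$, put $u(a)=\lfloor\theta(a-1)\rfloor$ for $a\ge1$ and $u(0)=0$. Define
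$$(Mx)_a=x_a+\sum_{j=1}^{u(a)}M_{a,j}x_j\pmod2,$$
where the $M_{a,j}$ are independent fair bits. The *scrambling with memory $\theta$* applies independent copies of $x\mapsto M(x\oplus\sigma)$ to the coordinates, with $\sigma$ uniform. It is of Owen type, because $M\sigma$ is uniform and independent of $M$.

**Lemma 14.** *Let $d>\alpha$ and $\theta=2(\rho_{\alpha,d}-\alpha)$. The scrambling with memory $\theta$ has every rate below $\rho_{\alpha,d}$ on $W_2^\alpha$ for order $d$.*

*Proof.* Write $\rho=\rho_{\alpha,d}$. Equation (1.2) becomes
$$\rho=\alpha+\theta/2,\qquad \rho\bigl(1+(d-1)\theta\bigr)=d(1+\theta/2).\tag{4.3}$$
We have $\operatorname{wal}_k\circ M=\operatorname{wal}_{M^\top k}$. The map $M^\top$ is a bijection of the indices that preserves $a_1$, and $k\oplus M^\top k$ is a uniform random subset of $[u(a_1(k))]$.

Fix $\boldsymbol\ell$, and put $u_i=u(a_1(\ell_i))$ and $v_i=\min(\alpha,|\ell_i\setminus[u_i]|)$. Then $\mathbb E\,\widehat{f\circ\Pi}(\boldsymbol\ell)^2$ is the average of $\widehat f(\mathbf k)^2$ over all $\mathbf k$ with $k_i\oplus\ell_i\subseteq[u_i]$. These $k_i$ share their $v_i$ largest elements. Lemma 1 in each variable and Bessel's inequality give
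$$\mathbb E\,\widehat{f\circ\Pi}(\boldsymbol\ell)^2\le\|f\|_{\alpha,2}^2\prod_{i=1}^s2^{-u_i-2\mu_{v_i}(\ell_i)}.$$

Consider a coordinate with $\ell_i\ne0$ and drop the subscript. We claim that
$$(\rho/d)\mu_d\le\mu_v+\theta a_1/2.$$
If $v=\alpha$, this follows from $\mu_\alpha\ge\alpha\mu_d/d$ and $a_1\ge\mu_d/d$. If $v<\alpha$, then $v\ge1$ and $a_{v+1}\le u\le\theta a_1$. Hence
$$\mu_d\le(\mu_v-a_1)+\bigl(1+(d-1)\theta\bigr)a_1,$$
and the claim follows from $\rho\le d$ and (4.3).

Since $u\ge\theta a_1-2$, we obtain $\mathbb E\,\widehat{f\circ\Pi}(\boldsymbol\ell)^2\le C\|f\|_{\alpha,2}^2\,2^{-2\rho\mu_d(\boldsymbol\ell)/d}$. Now use (2.1) and Lemma 3(i). $\square$

**Theorem 15.** *Let $\alpha,s\in\mathbb N$, $d\ge2$ and $2\le p\le\infty$. Among scramblings of Owen type, the supremum of the rates on $W_p^\alpha$ for order $d$ is $d$ if $d\le\alpha$, and $\rho_{\alpha,d}$ if $d>\alpha$.*

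*Proof.* If $d\le\alpha$, Lemma 1 gives $|\widehat f(\mathbf k)|\le\|f\|_{\alpha,2}\,2^{-\mu_d(\mathbf k)}$. By (2.1) and Lemma 3(i), the digital shift has every rate below $d$. Theorem 11 excludes larger rates. If $d>\alpha$, combine Lemmas 13 and 14. $\square$

## 5. Periodic integrands

On the torus there is no boundary loss, and the method applies to every cubature rule.

Let $\alpha>0$ be real, and let $\gamma_u>0$ be weights for $u\subseteq[s]$. For $\mathbf h\in\mathbb Z^s$ with support $u$, put $r_{\alpha,\gamma}(\mathbf h)=\gamma_u\prod_{i\in u}|h_i|^{-2\alpha}$. The Korobov space $\mathcal K_{\alpha,\gamma}$ has the squared norm $\sum_{\mathbf h}|\tilde f(\mathbf h)|^2/r_{\alpha,\gamma}(\mathbf h)$, where $\tilde f$ denotes Fourier coefficients.

Let $Q(f)=\sum_j\lambda_jf(\mathbf x_j)$ with $\sum_j\lambda_j=1$, and put $q(\mathbf h)=\sum_j\lambda_je^{2\pi\mathrm i\mathbf h\cdot\mathbf x_j}$. For $\beta>1/2$, the worst-case error of $Q$ is given by
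$$e(Q,\mathcal K_{\beta,\gamma})^2=\sum_{\mathbf h\ne\mathbf 0}r_{\beta,\gamma}(\mathbf h)|q(\mathbf h)|^2.$$

Let $\eta$ have the density $8\eta$ on $[0,1/2]$. Define $\Theta(x)=y \bmod 1$, where $y$ solves Kepler's equation
$$\pi y+\eta\sin\pi y=2\pi x.$$
This is a smooth map of the circle of degree two. It preserves the measure, because the values of $dx/dy=(1+\eta\cos\pi y)/2$ at $y$ and $y+1$ add up to 1. Let $\Pi$ apply independent copies of $x\mapsto\Theta(x+\sigma)+\tau \bmod 1$ to the coordinates, where $\eta,\sigma,\tau$ are independent and $\sigma,\tau$ are uniform. Put
$$p(n,h)=\mathbb E\Bigl|\int_0^1e^{2\pi\mathrm i(n\Theta(x)-hx)}dx\Bigr|^2.$$
Then $p(0,0)=1$, and $p(n,h)=0$ if exactly one of $n,h$ is zero.

**Lemma 16.** *For every $\lambda\ge0$ and all nonzero integers $n,h$,*
$$p(n,h)\le C_\lambda|h|^{-1}\min(|n/h|,|h/n|)^\lambda.$$

*Proof.* Integrate by parts and change the variable to $y$. The integral becomes $(2n/h)J_{2n-h}(h\eta)$, where
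$$J_\nu(z)=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i(\nu t-z\sin t)}dt$$
is the Bessel function. Moving the path of integration by $\pm\mathrm i$ gives $|J_\nu(z)|\le\exp(-|\nu|+|z|\sinh1)$. If $|h|\le|n|$ or $|h|\ge10|n|$, it follows that $p(n,h)\le4n^2e^{-0.4\max(|n|,|h|)}$, which suffices.

In the remaining range,
$$p(n,h)=\frac{32n^2}{h^4}\int_0^{|h|/2}J_{2n-h}(z)^2z\,dz.$$
It remains to show that $\int_0^RJ_\nu(z)^2z\,dz\le CR$, uniformly in $\nu\in\mathbb Z$. This is a case of the trace estimate in [1], and we recall the argument. For $\xi\in\mathbb R^2$,
$$2\pi|J_\nu(|\xi|)|=\Bigl|\int_0^{2\pi}e^{\mathrm i\nu t}e^{-\mathrm i(\xi_1\cos t+\xi_2\sin t)}dt\Bigr|.$$
Split the circle into four arcs, on each of which $\cos t$ or $\sin t$ has a derivative of modulus at least $2^{-1/2}$. Use that function as the variable of integration. By Plancherel's theorem, the integral over the arc has a bounded $L_2$ norm in the corresponding component of $\xi$. Integrating its squared norm over $[-R,R]$ in the other component gives the claim. $\square$

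For $\mathbf j\in\mathbb N_0^s$, let $B_{\mathbf j}=\{\mathbf h:\lfloor2^{j_i-1}\rfloor\le|h_i|<2^{j_i}\text{ for all }i\}$.

**Theorem 17.** *For every $\alpha>0$ there is a constant $C_\alpha$, depending only on $\alpha$, with the following property. Put $\gamma'_u=C_\alpha^{|u|}\gamma_u$. For every rule $Q$ that is exact for constants and every $f$ in the unit ball of $\mathcal K_{\alpha,\gamma}$, the estimator $Q(f\circ\Pi)$ is unbiased and*
$$\operatorname{Var}[Q(f\circ\Pi)]\le\sup_{\mathbf j\ne\mathbf 0}\sum_{\mathbf h\in B_{\mathbf j}}r_{\alpha+1/2,\gamma'}(\mathbf h)|q(\mathbf h)|^2\le e(Q,\mathcal K_{\alpha+1/2,\gamma'})^2.$$

*Proof.* Each point $\Pi(\mathbf x_j)$ is uniform, so the estimator is unbiased. Parseval's identity, first in the shifts $\tau$ and then in the shifts $\sigma$, gives
$$\operatorname{Var}[Q(f\circ\Pi)]=\sum_{\mathbf n\ne\mathbf 0}|\tilde f(\mathbf n)|^2\,\Gamma_{\mathbf n},\qquad\Gamma_{\mathbf n}=\sum_{\mathbf h}|q(\mathbf h)|^2\prod_{i=1}^sp(n_i,h_i).$$
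Only those $\mathbf h$ with the same support as $\mathbf n$ contribute. For $n\ne0$ and $2^{j-1}\le|h|<2^j$, Lemma 16 with $\lambda=2\alpha+1$ yields
$$|n|^{-2\alpha}p(n,h)\le C|h|^{-2\alpha-1}\min(|n|2^{-j},2^j/|n|),$$
where $C$ depends only on $\alpha$. The sum of the last factor over $j\ge1$ is at most 4. With $C_\alpha=4C$, the product $r_{\alpha,\gamma}(\mathbf n)\Gamma_{\mathbf n}$ is therefore bounded by the stated supremum for every $\mathbf n\neq\mathbf 0$. $\square$

We note two consequences for lattice rules. First, take product weights with $\sum_i\gamma_i^{1/(2\alpha+1)}<\infty$ and a prime $N$. The component-by-component construction gives a lattice rule with $e(Q,\mathcal K_{\alpha+1/2,\gamma'})=O(N^{-\alpha-1/2+\varepsilon})$, uniformly in $s$ [13]. Theorem 17 gives the same bound for the RMSE on $\mathcal K_{\alpha,\gamma}$, with both $N$ and the generating vector fixed. The algorithms of [12, 14] need a weaker condition on the weights, but they randomize $N$.

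Second, let $s=2$. The nonzero dual vectors of a Fibonacci lattice satisfy $\max(1,|h_1|)\max(1,|h_2|)\ge c_0N$ for an absolute constant $c_0>0$. Hence $B_{\mathbf j}$ contains none of them if $2^{j_1+j_2}<c_0N$, and $O(2^{j_1+j_2}/N)$ otherwise. The RMSE is thus $O(N^{-\alpha-1/2})$ for every $\alpha>0$, with no logarithmic factor.

## 6. Discussion

The theorem of [6] depends on interlacing in two ways. By Theorem 11, no scrambling gives the exponent $d+1/2$ for all nets of order $d\ge2$. By Theorem 15, no scrambling of Owen type gives the exponent $\alpha+1/2$ for all nets of a given order when $\alpha\ge2$. In that case (1.2) implies $\rho_{\alpha,d}-\alpha<1/(2\alpha-1)$, so the possible gain tends to zero as the smoothness grows. The smooth scrambling gives up Owen's lemma, and it recovers the whole gain on $W^\alpha_\infty$ when $d>\alpha$.

The lower bounds concern the RMSE of the plain average. They do not cover medians, or randomizations chosen with knowledge of the net or of $N$. The results on the cube are asymptotic for fixed $s$, and we have not studied their constants.

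One case remains undecided. For nonperiodic integrands in $W_p^\alpha$ with $2\le p<\infty$ and $d>\alpha\ge2$, our results place the best exponent among all scramblings between
$$\max\Bigl(\rho_{\alpha,d},\ \alpha+\frac12-\frac1{2p}\Bigr)\qquad\text{and}\qquad\alpha+\frac12.$$
The loss in Theorem 9(ii) arises near $0$ and $1$, which the maps $\psi_\pm$ leave fixed.

## APPENDIX A: PROOF OF LEMMA 4

First let $d=1$. Put $l_i=a_1(\ell_i)$ and $m=\sum_il_i-1$. Classical digital $(t,m,s)$-nets exist for all $m$, with $t$ depending only on $s$ [7, Chapter 8]. Let $P$ be one of them.

The vectors $\mathbf k$ with $k_i\subseteq[l_i]$ for all $i$ form a space of dimension $m+1$. It therefore contains some $\mathbf k\in P^\perp\setminus\{\mathbf 0\}$. With $l_i'=a_1(k_i)$, the inequality $\mu_1(\mathbf k)>m-t$ gives $\sum_i(l_i-l_i')\le t$. We map $\mathbf k$ to $\boldsymbol\ell$ by an invertible linear map $L$, composed of three steps.

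1. In each coordinate $i$ with $k_i\ne0$, exchange the positions $l_i'$ and $l_i$.
2. In each such coordinate, add a fixed subset of $[l_i-1]$ to every index that contains $l_i$. Choose the subset so that the image of $k_i$ becomes $\ell_i$.
3. Fix $j$ with $k_j\ne0$. For every vector whose $j$th component contains $l_j$, add $\ell_i$ to each component $i$ with $k_i=0$.

Step 2 preserves $a_1$. Steps 1 and 3 act on disjoint sets of coordinates, and lower $a_1$ in coordinate $i$ by at most $l_i-l_i'$. So $L$ lowers $\mu_1$ by at most $t$. Thus $LP^\perp$ is the dual of a $(2t,m,s)$-net, and it contains $\boldsymbol\ell$.

For general $d$, we adapt the interlacing construction of [5] to $\boldsymbol\ell$. In coordinate $i$, color each position by its residue modulo $d$. Then recolor the $\min(d,|\ell_i|)$ largest elements of $\ell_i$ so that their colors are distinct. The number of positions of any one color in $[a]$ differs from $a/d$ by at most $d+1$.

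Split each index into its $d$ color classes, and replace every position by its rank among the positions of its color. This defines a linear bijection $\mathbf k\mapsto\mathbf k^*$ onto the indices in dimension $ds$. The largest elements of the color classes of $k_i$ add up to at most $\mu_d(k_i)$, with equality for $k_i=\ell_i$. With $C_0=d^2(d+1)s$, it follows that
$$\mu_d(\mathbf k)\ge d\mu_1(\mathbf k^*)-C_0\quad\text{for all }\mathbf k,\qquad\mu_d(\boldsymbol\ell)\le d\mu_1(\boldsymbol\ell^*)+C_0.$$
Apply the case $d=1$ to $\boldsymbol\ell^*$ and take the preimage of the resulting dual. The lemma follows with $t_0=2dt+C_0+d$, where $t$ is the value for dimension $ds$. $\square$

## APPENDIX B: PROOF OF LEMMA 13

Lowering the rate if necessary, we may assume that $\alpha<\rho<d$. Put
$$c=\frac{2\rho}d,\qquad\kappa=c(d-1)-1>0,\qquad\theta=\frac{2-c}\kappa>0.$$
By (1.2), it suffices to prove that $\rho\le\alpha+\theta/2$. We shall find a product of boundedly many output digits with substantial spectral mass on about $2^{\theta A}$ indices of weight at least about $dA$.

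Let $A\to\infty$, and put
$$B=A-\lceil A^{1/2}\rceil,\qquad u=\lceil\theta A+A^{2/3}\rceil,\qquad R=A^2.$$
A quantity is *negligible* if it is $O(A^{-j})$ for every $j$. For random functions on $G$, we use the inner product $\langle F,F'\rangle=\mathbb E\int FF'$ and its norm $\|\cdot\|$.

Let $S_{n,v}$ be the orthogonal projection onto the Walsh functions whose index lies in $[R]$ and has at most $n$ elements above $v$. There are at most $2^v(R+1)^n$ such indices. Let $E_v$ average over all digits after the first $v$. For $v\le R$, the function $S_{n,v}F$ is a sum of at most $(R+1)^n$ terms of the form $\operatorname{wal}_\ell E_v(F\operatorname{wal}_\ell)$. Hence
$$\sup|S_{n,v}F|\le(R+1)^n\sup|F|.\tag{B.1}$$

Let $D_iF(x)=(F(x)-F(x\oplus e_i))/2$, where $e_i\in G$ is the $i$th unit vector. This is the orthogonal projection onto the indices that contain $i$. For a finite set $Z$, put $D_Z=\prod_{i\in Z}D_i$.

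*Step 1: differences of single digits.* At most $2^{a_d}$ indices have given $a_1,\dots,a_d$. Summing geometric series therefore gives, for $v,v'\ge0$,
$$\sum_{\ell:\ a_1(\ell)>v,\ a_d(\ell)\ge v'}2^{-c\mu_d(\ell)}\le C2^{-cv-\kappa v'}.$$
By (4.1), for all $a\le A$ and $i>B$,
$$\|\chi_a-E_R\chi_a\|^2\le C2^{2A-cR},\tag{B.2}$$
$$\|D_i\chi_a-S_{d,u}D_i\chi_a\|^2\le C2^{2A-cR}+C2^{2A-cB-\kappa u}.\tag{B.3}$$
Both bounds are negligible, because $2A-cB-\kappa u\le c\lceil A^{1/2}\rceil-\kappa A^{2/3}$.

*Step 2: a product that involves $d$ late digits.* By Lemma 10, the $2^A$ functions $\chi_k$ with $k\subseteq[A]$ are almost surely orthonormal on $G$. Bessel's inequality gives $\sum_k\widehat\chi_k(\ell)^2\le1$ for each $\ell$. Hence some fixed $k^0\subseteq[A]$ satisfies
$$\|S_{d-1,B}\chi_{k^0}\|^2\le2^{B-A}(R+1)^{d-1},$$
which is negligible. By (B.2) and $|E_R\chi_a|\le1$, the distance between $\chi_{k^0}$ and $\prod_{a\in k^0}E_R\chi_a$ is negligible as well.

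For large $A$, at least half of $\|\chi_{k^0}\|^2=1$ thus comes from indices in $[R]$ with at least $d$ elements above $B$. So there is a fixed set $Z\subseteq[R]\setminus[B]$ with $|Z|=d$ and $\|D_Z\chi_{k^0}\|^2\ge R^{-d}/2$. Since $|D_Z\chi_{k^0}|\le1$, we obtain
$$\operatorname{Prob}\bigl[D_Z\chi_{k^0}(x)\ne0\bigr]\ge R^{-d}/2,\tag{B.4}$$
where $x$ is uniform and independent of $\Pi$.

*Step 3: reduction to boundedly many factors.* Let $\mathcal C(x)$ be the cube of $2^d$ points that agree with $x$ outside $Z$. For $k\subseteq[A]$, define
$$H_k(x)=\begin{cases}D_Z\chi_k(x),&\text{if no }\chi_a\text{ with }a\in k\text{ is constant on }\mathcal C(x),\\0,&\text{otherwise.}\end{cases}$$

Suppose that $D_Z\chi_{k^0}(x)\ne0$. Choose a minimal $k\subseteq k^0$ such that $\chi_k\chi_{k^0}$ is constant on $\mathcal C(x)$. No nonempty product of factors of $\chi_k$ is then constant on $\mathcal C(x)$. Thus $H_k(x)\ne0$. Also $|k|<2^d$, since the sign patterns on the cube, modulo constants, form a vector space of dimension $2^d-1$ over $\mathbb F_2$.

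There are at most $(A+1)^{2^d}$ such sets $k$, and nonzero values of $H_k$ have modulus at least $2^{-d}$. By (B.4), there is a fixed $k$ with $|k|<2^d$ such that $H=H_k$ satisfies $\|H\|^2\ge A^{-C}$.

The condition defining $H$ is the same at all points of a cube. Consequently,
$$D_ZH=H,\qquad\langle\chi_k,H\rangle=\langle D_Z\chi_k,H\rangle=\|H\|^2\ge A^{-C}.\tag{B.5}$$

*Step 4: the spectrum of $H$.* The value $H(x)$ is determined by the numbers
$$D_i\chi_a(x')\in\{-1,0,1\},\qquad a\in k,\ i\in Z,\ x'\in\mathcal C(x).$$
Indeed, if they all vanish for some $a$, then $H(x)=0$. Otherwise, for each $a$, a nonzero one equals $\chi_a$ at a vertex, and the others show along which edges $\chi_a$ changes sign.

It follows that $H$ is a polynomial in these numbers. The number of variables, the degree and the coefficients are bounded in terms of $d$. Replace each $D_i\chi_a$ in this polynomial by $S_{d,u}D_i\chi_a$. By (B.1) and (B.3), the change has negligible norm. The new function lies in the range of $S_{n,u}$ for some $n$ depending only on $d$, since digital shifts preserve Walsh indices and products add them. Hence $\|H-S_{n,u}H\|$ is negligible.

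*Step 5: conclusion.* By (B.5), Step 4 and $\|H\|\le1$, we have $\|D_ZS_{n,u}\chi_k\|^2\ge A^{-C}$ for large $A$. Every index containing $Z$ has $\mu_d>dB$. Thus (4.2) gives
$$A^{-C}\le C\,2^u(R+1)^n\,2^{2\alpha A-2\rho B}.$$
Taking logarithms, dividing by $A$ and letting $A\to\infty$ yields $2\rho\le2\alpha+\theta$. $\square$

## REFERENCES

[1] Agmon, S. and Hörmander, L. (1976). Asymptotic properties of solutions of differential equations with simple characteristics. *J. Analyse Math.* **30** 1–38.

[2] Bahvalov, N. S. (1959). Approximate computation of multiple integrals. *Vestnik Moskov. Univ. Ser. Mat. Meh. Astr. Fiz. Him.* **1959** 3–18.

[3] Baldeaux, J., Dick, J., Greslehner, J. and Pillichshammer, F. (2011). Construction algorithms for higher order polynomial lattice rules. *J. Complexity* **27** 281–299.

[4] Cristea, L. L., Dick, J., Leobacher, G. and Pillichshammer, F. (2007). The tent transformation can improve the convergence rate of quasi-Monte Carlo algorithms using digital nets. *Numer. Math.* **105** 413–455.

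[5] Dick, J. (2008). Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order. *SIAM J. Numer. Anal.* **46** 1519–1553.

[6] Dick, J. (2011). Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands. *Ann. Statist.* **39** 1372–1398. See also the erratum at arXiv:1007.0842.

[7] Dick, J. and Pillichshammer, F. (2010). *Digital Nets and Sequences*. Cambridge Univ. Press, Cambridge.

[8] Goda, T. and Dick, J. (2015). Construction of interlaced scrambled polynomial lattice rules of arbitrary high order. *Found. Comput. Math.* **15** 1245–1278.

[9] Goda, T. and Suzuki, K. (2019). Recent advances in higher order quasi-Monte Carlo methods. arXiv:1903.12353.

[10] Goda, T., Suzuki, K. and Matsumoto, M. (2022). A universal median quasi-Monte Carlo integration. arXiv:2209.13186.

[11] Krieg, D. and Novak, E. (2017). A universal algorithm for multivariate integration. *Found. Comput. Math.* **17** 895–916.

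[12] Kritzer, P., Kuo, F. Y., Nuyens, D. and Ullrich, M. (2019). Lattice rules with random $n$ achieve nearly the optimal $\mathcal O(n^{-\alpha-1/2})$ error independently of the dimension. *J. Approx. Theory* **240** 96–113.

[13] Kuo, F. Y. (2003). Component-by-component constructions achieve the optimal rate of convergence for multivariate integration in weighted Korobov and Sobolev spaces. *J. Complexity* **19** 301–320.

[14] Kuo, F. Y., Nuyens, D. and Wilkes, L. (2023). Random-prime–fixed-vector randomised lattice-based algorithm for high-dimensional integration. arXiv:2304.10413.

[15] Matoušek, J. (1998). On the $L_2$-discrepancy for anchored boxes. *J. Complexity* **14** 527–556.

[16] Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis. Lecture Notes in Math.* **1349**. Springer, Berlin.

[17] Owen, A. B. (1997). Scrambled net variance for integrals of smooth functions. *Ann. Statist.* **25** 1541–1562.

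[18] Pan, Z. (2024). Automatic optimal-rate convergence of randomized nets using median-of-means. arXiv:2411.01397.

[19] Suzuki, K. and Yoshiki, T. (2016). Formulas for the Walsh coefficients of smooth functions and their application to bounds on the Walsh coefficients. *J. Approx. Theory* **205** 1–24.

[20] Ullrich, M. (2017). A Monte Carlo method for integration of multivariate smooth functions. *SIAM J. Numer. Anal.* **55** 1188–1200.
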